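# Distributed eigenspace estimation with arbitrary node failures: beyond the square-root barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-round estimation of an $r$-dimensional eigenspace in $\mathbb R^d$ when a fraction $\alpha$ of the nodes respond arbitrarily. The optimal cost of these failures is of order $\sigma\sqrt\alpha$, where $\sigma^2$ is the weak variance of the honest responses. Without further assumptions, published efficient estimators exceed this cost by a factor of about $\sqrt r$. We give a deterministic estimator that loses only $r^{3/7+\epsilon}$, for every $\alpha<1/2$, every ambient dimension and any number of nodes. It runs in quasi-polynomial time, and in polynomial time when $r$ and $1/\alpha$ are polynomially large in $d$. The same guarantee holds for robust estimation of a matrix mean in spectral norm. The estimator never certifies the variance bound on which it relies.

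## 1 Problem overview and background

A server that aggregates messages from many machines can tolerate faulty messages only if it can tell them apart from the natural variation among honest ones. For vectors in the Euclidean norm, this takes an eigenvector computation. For subspaces the natural norm is the spectral norm, and the corresponding computation becomes a tensor problem.

We work in the model of Charisopoulos and Damle [1]. Each of $m$ nodes holds an approximation $A_i$ of a symmetric matrix $A\in\mathbb R^{d\times d}$ and sends its $r$ leading eigenvectors to a server, once. The nodes outside an unknown set $G$, with $|G|\ge(1-\alpha)m$, may send anything. After aligning the responses, the server has matrices $X_i\in\mathbb R^{d\times r}$ and must estimate their mean $\mu_G$ over $G$ in spectral norm. The spread of $Z_i=X_i-\mu_G$ can be measured in three ways.

- **Weak variance:** $\sigma_{\rm w}^2=\max_{\|y\|=\|y'\|=1}\frac1{|G|}\sum_{G}\langle y,Z_iy'\rangle^2$. Error of order $\sigma_{\rm w}\sqrt\alpha$ is unavoidable even for scalars, and it is attainable in exponential time [7].
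- **Row variance:** $\sigma_{\rm row}^2=\|\frac1{|G|}\sum_GZ_iZ_i^\top\|$. The filter of [1] has error of order $\sigma_{\rm row}\sqrt\alpha$.
- **Frobenius variance:** $\sigma_{\rm F}^2=\max_{\|W\|_F=1}\frac1{|G|}\sum_G\langle W,Z_i\rangle^2$. Filtering the vectorized responses gives error of order $\sigma_{\rm F}\sqrt\alpha$.

Splitting into columns shows that $\sigma_{\rm row}$ and $\sigma_{\rm F}$ are at most $\sqrt r\,\sigma_{\rm w}$. Both bounds are attained up to constants by $Z=gI_r+e_1h^\top$, where $g,h_1,\dots,h_r$ are independent random signs. Thus both filters can miss the optimal error by a factor $\sqrt r$.

Our main contribution is *an estimator that reduces this factor to $r^{3/7+\epsilon}$ and assumes only a bound on the weak variance*. To our knowledge, no polynomial improvement on $\sqrt r$ has been published in this generality, even for quasi-polynomial time.

### 1.1 Related work

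**Distributed eigenspace estimation.** One-round estimators without failures are analyzed in [2, 3]. The robust estimator of [1] selects a reference, aligns the responses and filters them, with a guarantee for $\alpha<1/12$. We keep this architecture and replace the last stage. Singh and Vaswani [4] use a median of subspaces. Liu and Weng [5] remove dimension factors from the contamination term for elliptical data by maximizing a matrix depth.

**Robust estimation and certificates.** Efficient robust estimators, starting with filters such as [6], typically certify that the retained points have small variance. Steinhardt, Charikar and Valiant [7] show, in any norm, that a relaxation approximating the variance within a factor $\kappa$ gives error $O(\sigma_{\rm w}\sqrt{\kappa\alpha})$. For the spectral norm, this means approximating the injective norm of an $m\times d\times r$ tensor. The general methods of [8, 9] lose $\sqrt{r/k}$ in time $2^{O(k)}\mathrm{poly}(m,d)$, so they need time about $\exp(r^{1/7})$ to match our bound.

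Better certificates exist for subgaussian or certifiably hypercontractive samples [10, 11], and Hopkins and Tiegel [12] recently improved the worst-case factor for $2\to q$ norms. These results use structure that our responses need not have.

**Techniques.** The inlier variables of our program and the overlap argument in Lemma 3 follow [13, 14]. Minimizing a norm to make a pseudo-expectation cover every true solution comes from list-decodable regression [15, 16]. The Cauchy–Schwarz step in Lemma 4 is modelled on the analysis of the pretty good measurement [17]. Reweighting is used as in [18], and optimality conditions at a maximizer of pseudo-moments also appear in [19]. Our rounding uses the weighted majority argument [20]. That weighted filters reach breakdown point $1/2$ is known [21].

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathbb O_{d,r}$ for the $d\times r$ matrices with orthonormal columns. We set $\operatorname{dist}(U,V)=\|UU^\top-VV^\top\|$.

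A number $\epsilon\in(0,1/14)$ is fixed throughout. The constants $C,c$ and those hidden in $\lesssim$ and $O(\cdot)$ depend only on $\epsilon$. As is customary, running times treat eigenvalue problems and semidefinite programs as solved exactly in time polynomial in their size.

## 2 Robust distributed eigenspace estimation

Let $V\in\mathbb O_{d,r}$ span the leading eigenspace of $A$, and let $P=VV^\top$. For $i\in G$, let $P_i$ be the corresponding projector of $A_i$ and let $E_i=A_i-A$. Write $\bar P=\frac1{|G|}\sum_GP_i$.

**Assumption 1 (Failures).** We have $|G|\ge(1-\alpha)m$ with $\alpha\in(0,1/2)$. Every node returns some $\widehat V_i\in\mathbb O_{d,r}$. If $i\in G$, then $\widehat V_i\widehat V_i^\top=P_i$. The other responses may depend on all the data.

**Assumption 2 (Honest nodes).** There are $\delta,\sigma>0$ such that:

1. **(Gap)** $\lambda_r(A)-\lambda_{r+1}(A)\ge\delta$.
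2. **(Accuracy)** $\|E_i\|\le\delta/8$ for all $i\in G$.
3. **(Weak variance)** $\frac1{|G|}\sum_G\langle y,(P_i-\bar P)y'\rangle^2\le\sigma^2$ for all unit $y,y'$.

The first two conditions are those of [1]. The third defines the parameter in our bound.

> **Algorithm 1: Robust eigenspace estimation**
>
> 1. Let $V_{\rm ref}$ be the response at the center of the smallest dist-ball containing more than half of the responses.
> 2. Set $X_i=\widehat V_i\widehat V_i^\top V_{\rm ref}$ for all $i$.
> 3. Compute $\hat\mu$ by Algorithm 2 with $R=r$.
> 4. Return $\bar V\in\mathbb O_{d,r}$ whose span contains the columns of $\hat\mu$.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*

$$
\operatorname{dist}(\bar V,V)\lesssim
\underbrace{\frac1\delta\Big\|\frac1{|G|}\sum_GE_i\Big\|}_{E_{\rm oracle}}
+\underbrace{\frac1{|G|}\sum_G\frac{\|E_i\|^2}{\delta^2}}_{E_{\rm high}}
+\underbrace{\frac{r^{3/7+\epsilon}\,\sigma\sqrt\alpha}{(1-2\alpha)^{3/2}}}_{E_{\rm robust}} .
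$$

The first two terms are the error of averaging the honest responses when $G$ is known. The third is the cost of the failures. It comes from the following general result, which also gives the running time.

**Theorem 2.** *Let $X_1,\dots,X_m\in\mathbb R^{d\times r}$ with $r\le d$, and let $\alpha\in(0,1/2)$. Suppose that a set $G$ with $|G|\ge(1-\alpha)m$ satisfies*

$$
\sigma_{\rm w}^2\le\sigma^2,\qquad \max\{\sigma_{\rm row}^2,\sigma_{\rm F}^2\}\le R\sigma^2
$$

*for some $R\in[1,r]$. The second condition always holds with $R=r$. Given $\alpha,\sigma,R$, Algorithm 2 deterministically returns $\hat\mu$ with*

$$
\|\hat\mu-\mu_G\|\lesssim\frac{R^{3/7+\epsilon}\,\sigma\sqrt\alpha}{(1-2\alpha)^{3/2}} .
$$

*Its running time is $(md)^{O(L)}$, where $L=\lceil C\log(2d)/\log\min\{2R,1/\alpha\}\rceil$.*

In particular, $L=O(\log 2d)$ always, and $L=O(1)$ when $R$ and $1/\alpha$ are at least $d^{\Omega(1)}$.

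**Remark 1.** As in [1], knowledge of $\sigma$ can be replaced by a grid search. Run Algorithm 2 with $\sigma=2^{-j}$ for $j=0,\dots,j_{\max}$, and let $e_j$ be the bound of Theorem 2. Select the largest $j$ with $\|\hat\mu_j-\hat\mu_l\|\le2e_l$ for all $l<j$. The largest valid index $j_\star$ passes this test, so the selected estimate has error at most $3e_{j_\star}$.

The next three subsections treat the ingredients in turn. Proofs of the lemmas are in Appendix B.

### 2.1 Reference and alignment

Step 1 of Algorithm 1 is the reference estimator of [1], which goes back to Nemirovski and Yudin. We align by projection because this is linear in $P_i$ and therefore does not increase the weak variance.

**Lemma 1.** *Under Assumptions 1 and 2, the matrices $(X_i)_{i\in G}$ have weak variance at most $\sigma^2$, and*

$$
\operatorname{dist}(\bar V,V)\lesssim E_{\rm oracle}+E_{\rm high}+\|\hat\mu-\mu_G\| .
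$$

### 2.2 The filter

Define

$$
\bar\sigma=\frac{\sigma}{\sqrt{1-2\alpha}},\qquad \eta=\frac{2\bar\sigma}{1-2\alpha},\qquad \rho=\eta\sqrt R,\qquad a=2\sqrt\alpha .
$$

A *test* is a linear map $\mathcal L$ together with a number $\kappa$, of one of two kinds. Below, $y,y'$ are unit vectors and $\|W\|_F=1$.

- A *strong test* has $\mathcal L(X)=X^\top y$ or $\mathcal L(X)=\langle W,X\rangle$, and $\kappa=R$.
- A *weak test* has $\mathcal L(X)=\langle y,Xy'\rangle$ and $\kappa=1$.

Given a probability vector $\pi$, put $\bar X=\sum_i\pi_iX_i$. The test has *scores* $s_i=\|\mathcal L(X_i-\bar X)\|^2$, and it is *violated* if $\sum_i\pi_is_i>\kappa\eta^2$. Two eigenvector computations find a violated strong test whenever one exists. From now on, $R_0$ is a sufficiently large constant.

> **Algorithm 2: Filter**
>
> Start with $\omega_i=1$ for all $i$, and repeat:
>
> 1. Set $\pi=\omega/\sum_i\omega_i$ and look for a violated strong test.
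> 2. If there is none and $R\ge R_0$, look for a violated weak test in the list produced by Algorithm 3.
> 3. If no violated test was found, return $\bar X$.
> 4. Otherwise set $\omega_i\leftarrow\omega_i(1-s_i/s_{\max})$, where $s_{\max}=\max\{s_i:\omega_i>0\}$.

**Lemma 2.** *Algorithm 2 stops within $m$ rounds. In every round, the mean $\mu=\sum_G\pi_iX_i/\pi(G)$ satisfies $\|\mu-\mu_G\|\le\sigma\sqrt\alpha/(1-2\alpha)$, and*

$$
\pi(G^c)\le\alpha,\qquad \sum_G\pi_i\langle y,(X_i-\mu)y'\rangle^2\le\bar\sigma^2\quad\text{for all unit }y,y'. \tag{1}
$$

### 2.3 Finding a violated weak test

Consider a round in which no strong test is violated. Translate the data so that $\bar X=0$, and define $T(z)=\sum_i\sqrt{\pi_i}\,z_iX_i$. Then

$$
\Big\|\sum_i\pi_iX_iX_i^\top\Big\|\le\rho^2,\qquad \|T(z)\|_F\le\rho\|z\| . \tag{2}
$$

Put $M=\mu/a$. Since $\pi(G)\mu=-\sum_{G^c}\pi_iX_i$, we have $M=T(z_\star)$ for some $\|z_\star\|\le1$. Hence $\|M\|\le\|M\|_F\le\eta\sqrt R$, which is the usual square-root guarantee. The following proposition improves on it.

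**Proposition 1.** *If $R\ge R_0$ and $\|M\|\ge R^{3/7+\epsilon}\eta$, then Algorithm 3 lists a violated weak test.*

Algorithm 3 uses a polynomial system with a parameter $\ell$ and variables $w,z\in\mathbb R^m$, $u\in\mathbb R^d$, $x\in\mathbb R^r$. Write $N=T(z)$ and $D_i=X_i-aN$. The constraints are

$$
w_i^2=w_i,\quad \sum_i\pi_i(1-w_i)\le\alpha,\quad \sum_i\pi_iw_iD_i=0,\quad \|z\|^2\le1, \tag{P1}
$$

$$
NN^\top\preceq4\ell^2I,\quad N^\top u=\ell x,\quad \|u\|^2\le1,\quad \|x\|^2=1, \tag{P2}
$$

$$
\sum_i\pi_iw_iD_iN^\top ND_i^\top\preceq\bar\sigma^2\rho^2I,\qquad \sum_i\pi_iw_iD_i^\top NN^\top D_i\preceq\bar\sigma^2\rho^2I, \tag{P3}
$$

$$
\sum_{i,l}\pi_i\pi_lw_i\,D_iX_l^\top NN^\top X_lD_i^\top\preceq\bar\sigma^2\rho^4I. \tag{P4}
$$

Here $w$ proposes a set of inliers and $aN$ is their mean. Constraints (P3) and (P4) require small variance only in directions generated by $N$ itself.

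Suppose that $\ell\le\|M\|\le2\ell$, and let $(u_\star,x_\star)$ be a top singular pair of $M$. Then

$$
w=\mathbf 1_G,\qquad z=z_\star,\qquad u=\ell u_\star/\|M\|,\qquad x=x_\star \tag{3}
$$

is feasible. Indeed, (1) gives $\sum_G\pi_i\|y^\top(X_i-\mu)W\|^2\le\bar\sigma^2\|W\|_F^2$ for every matrix $W$ and unit $y$, and likewise for the transposed data. Together with (2), this yields (P3) and (P4).

We relax the system using pseudo-expectations $\tilde{\mathbb E}$, reviewed in Appendix A. The symbol $\vdash$ denotes a sum-of-squares consequence of the constraints. A *reweighting* is a sum of squares $K$ with $\vdash K\le1$ and positive *mass* $\tilde{\mathbb E}K$. It defines $\tilde{\mathbb E}_Kf=\tilde{\mathbb E}[Kf]/\tilde{\mathbb E}K$. Set

$$
\gamma=R^{-\epsilon/4},\qquad k=\Big\lceil\frac{\log d}{\log(1/\gamma)}\Big\rceil,\qquad \tau=\max\{\gamma,\sqrt\alpha\}.
$$

> **Algorithm 3: Candidate tests**
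>
> For every $\ell\in\{\rho,\rho/2,\rho/4,\dots\}$ with $\ell\ge\eta$:
>
> 1. Among pseudo-expectations of even degree $CL$ for (P1)–(P4), minimize $\|\tilde{\mathbb E}x^{\otimes2k}\|_F$. Skip this $\ell$ if there is none.
> 2. For every sequence $I$ of at most $L$ indices, with repetitions allowed, set
> $$\phi_I=\prod_{i\in I}\big(1-(1-\sqrt\tau)w_i\big)^2,\qquad G_I=\{i:\tilde{\mathbb E}_{\phi_I}[1-w_i]\le\tau\}.$$
> List the weak test given by a top singular pair of $\sum_{G_I}\pi_iX_i$.

The relaxation may have spurious solutions, and we do not try to exclude them. We show that the minimizer nevertheless has a part, of mass $d^{-O(1)}$, that recognizes true outliers. Step 2 isolates that part.

For the analysis, assume the hypotheses of Proposition 1 and fix a grid value with $\ell\le\|M\|\le2\ell$. Dividing the data and $\bar\sigma,\eta,\rho,\ell$ by $\|M\|$ leaves the system unchanged. We may therefore assume

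$$
\|M\|=1,\qquad \tfrac12\le\ell\le1,\qquad 1\le\rho^2\le R^{1/7},\qquad \eta\rho^6=\eta^7R^3\le\gamma^{24}. \tag{4}
$$

Taking $R_0$ large makes $\gamma$ smaller than any given constant.

We call a vector or matrix *fixed* if it does not involve the variables. For a vector of polynomials $f$, the notation $f=O_*(b)$ means that $\vdash\|f\|^2\le Cb^2$ with a certificate of constant degree.

**Lemma 3 (Consistency).** *For fixed unit vectors $y,y'$ and fixed $\zeta\in\mathbb R^m$:*

- *(a)* $y^\top(M-N)N^\top=O_*(\eta\rho)$;
- *(b)* $N^\top(M-N)y'=O_*(\eta\rho)$;
- *(c)* $y^\top(M-N)T(\zeta)^\top N=O_*(\eta\rho^2\|\zeta\|)$.

Informally, (a) and (b) say that, as far as fixed vectors can tell, $N$ consists of some of the singular triples of $M$. Part (c) forces different solutions to choose these triples from a common basis.

Let $S=M^\top M$. We measure progress by

$$
\Lambda(K,q)=\big\|\tilde{\mathbb E}_K[N]^\top MS^{q-1}\big\|\le2 .
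$$

**Lemma 4 (Initial correlation).** *There is a reweighting $K$ of degree at most $2k$ and mass at least $d^{-C}$ such that $\Lambda(K,q)\ge\gamma^2\rho^{-4}$ for all $q\ge1$.*

This correlation is polynomially small. The next lemma, which is the main step, amplifies it. Let $J=\lceil16/\epsilon\rceil$.

**Lemma 5 (Amplification).** *Let $q\in\{2,4,8,\dots,2^J\}$, and let $K$ be a reweighting with $\Lambda(K,q)\ge\gamma^2\rho^{-4}$. There is a reweighting $K'=Kh$, with $\deg h\le2$ and $\tilde{\mathbb E}K'\ge R^{-C}\tilde{\mathbb E}K$, for which one of the following holds.*

- *(i)* $\Lambda(K',q/2)\ge\gamma^{-1/4}\Lambda(K,q)$.
- *(ii) There are fixed unit vectors $u_\circ,v$ such that, with $g_i=\langle u_\circ,(X_i-\mu)v\rangle$,*

$$
\langle u_\circ,Mv\rangle\ge\gamma^3/2,\qquad \sum_i\pi_ig_i^2\,\tilde{\mathbb E}_{K'}w_i\le\gamma^7 . \tag{5}
$$

Alternative (ii) provides a direction in which the current mean is wrong and in which $\tilde{\mathbb E}_{K'}$ rejects the outliers. The algorithm cannot compute $K'$, which depends on $M$. The final lemma shows that its existence suffices.

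**Lemma 6 (Rounding).** *If a reweighting $K'$ of degree $O(k)$ and mass at least $d^{-C}$ satisfies (5), then Algorithm 3 lists a violated weak test.*

### 2.4 Proof of the main theorems

*Proof of Proposition 1.* Start with the reweighting of Lemma 4 and $q=2^J$, and apply Lemma 5 repeatedly. Initially $\Lambda\ge\gamma^2\rho^{-4}\ge R^{-1/2}$. Each occurrence of (i) multiplies $\Lambda$ by at least $R^{\epsilon/16}$, so $J$ occurrences would give $\Lambda\ge R^{1/2}>2$. Hence (ii) occurs within $J$ steps. The resulting reweighting has degree at most $2k+2J$ and, since $R\le d$, mass at least $d^{-C}$. Lemma 6 applies. ∎

*Proof of Theorem 2.* Consider the last round of Algorithm 2, in the original scale. If $R\ge R_0$, Proposition 1 gives $\|\mu-\bar X\|\le aR^{3/7+\epsilon}\eta$. If $R<R_0$, the bound following (2) gives $\|\mu-\bar X\|\le a\eta\sqrt{R_0}$. Lemma 2 bounds $\|\mu-\mu_G\|$, and the error estimate follows.

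Each of the at most $m$ rounds solves $O(\log 2R)$ semidefinite programs of size $(md)^{O(L)}$ and examines $m^{O(L)}$ sequences for each. ∎

Theorem 1 follows from Theorem 2 and Lemma 1.

## 3 Robust distributed PCA

We now bound $\sigma$ when the honest matrices are random. The set $G$ is fixed in advance, and the nodes need not be identically distributed.

**Assumption 3 (Independent nodes).** The matrices $(A_i)_{i\in G}$ are independent, and $\mathbb E\langle y,E_iy'\rangle^2\le s^2\delta^2$ for all unit $y,y'$.

**Corollary 1.** *Let Assumptions 1 and 3 and the gap condition hold. Fix $0<\nu\le1/8$ and let $\mathcal E$ be the event that $\max_G\|E_i\|\le\nu\delta$. Run Algorithm 1 with $\sigma=C(s+\nu\sqrt{d/m}+\nu^2)$. With probability at least $\mathbb P(\mathcal E)-e^{-d}$,*

$$
\operatorname{dist}(\bar V,V)\lesssim E_{\rm oracle}+\nu^2+\frac{r^{3/7+\epsilon}\sqrt\alpha}{(1-2\alpha)^{3/2}}\Big(s+\nu\sqrt{\frac dm}+\nu^2\Big).
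$$

For example, suppose that node $i$ has its own random covariance $C_i$, with $\mathbb E\langle y,(C_i-A)y'\rangle^2\le h^2$. Given $C_i$, it forms $A_i$ from $n$ independent centered samples whose one-dimensional marginals have fourth moment at most $m_4$. Then Assumption 3 holds with

$$
s^2\delta^2=h^2+m_4/n .
$$

The entries of $C_i-A$ may depend on each other in any way, and no moment bound needs a certificate.

## 4 Discussion

A bound on the weak variance suffices to aggregate eigenspaces with a loss polynomially below $\sqrt r$. The nodes send the same single message as in [1]. The relaxation checks the variance only along directions generated by its own candidate mean, and the full bound enters only in the analysis.

The result has two limitations. First, we do not claim that the exponent $3/7$ is optimal. For $d=r$, the low-degree bound in [10] suggests that high-variance directions cannot be found efficiently with a loss below $r^{1/4}$. Second, the running time is quasi-polynomial in general, including for constant $\alpha$. The algorithm is not intended to be practical.

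## Appendix A. Auxiliary results

**Pseudo-expectations.** We write $\vdash f\ge0$ if $f$ is a sum of three kinds of terms: squares, polynomial multiples of equality constraints, and terms $b^\top\mathcal Gb$, where $\mathcal G\succeq0$ is a constraint and $b$ is a vector of polynomials. The degree of this certificate is the largest degree of a term.

A pseudo-expectation of degree $D$ is a linear functional on polynomials of degree at most $D$, with $\tilde{\mathbb E}1=1$, that is nonnegative on every polynomial having a certificate of degree at most $D$. For (P1)–(P4) and even $D$, these functionals form a compact convex set described by a semidefinite program of size $(md)^{O(D)}$. The set contains evaluation at every feasible point.

We use the following standard facts. Every certificate below has degree $O(L)$, so the degree in Algorithm 3 suffices.

- **(F1)** For a reweighting $K$, the functional $\tilde{\mathbb E}_K$ is a pseudo-expectation of degree $D-\deg K$. If $h$ is a sum of squares with $\vdash h\le1$, then $\vdash Kh\le1$, since $1-Kh=(1-K)+K(1-h)$.
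- **(F2)** The Cauchy–Schwarz inequality holds for $\tilde{\mathbb E}$. Hence $j\mapsto\tilde{\mathbb E}[g^2f^{2j}]$ is log-convex.
- **(F3)** Applying $\tilde{\mathbb E}$ to two separate copies of the variables gives a pseudo-expectation for both copies of the constraints. This holds because Kronecker products preserve positive semidefiniteness.
- **(F4)** On any $D/2$ of the Boolean variables $w_i$, the functional $\tilde{\mathbb E}$ agrees with a probability distribution.
- **(F5)** If $f=O_*(b)$ and $g=O_*(b')$, then $f+g=O_*(b+b')$ and $\langle f,g\rangle=O_*(bb')$. For a fixed matrix $Z$, we have $Zf=O_*(b\|Z\|)$.

**Lemma 7 (Perturbation of projectors).** *Assume the gap condition and $\|E_i\|\le\delta/8$. Then $\|P_i-P\|\le1/6$. There is a linear map $\mathcal D$, depending only on $A$, with*

$$
\|\mathcal D(E)\|\le\|E\|/\delta,\qquad \|P_i-P-\mathcal D(E_i)\|\le2\|E_i\|^2/\delta^2 .
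$$

*Moreover, with maxima over unit vectors,*

$$
\max_{y,y'}\sum_G\langle y,\mathcal D(E_i)y'\rangle^2\le\frac4{\delta^2}\max_{y,y'}\sum_G\langle y,E_iy'\rangle^2 .
$$

*Proof.* Shift the matrices so that the midpoint of the gap is zero. Let $\mathcal R=(A+\mathrm it)^{-1}$ and $\mathcal R_i=(A_i+\mathrm it)^{-1}$. With $b(t)=(\delta^2/4+t^2)^{-1/2}$, we have $\|\mathcal R\|\le b$ and $\|\mathcal R_i\|\le\frac43b$. The spectral theorem gives

$$
P_i-P=\frac1{2\pi}\int_{\mathbb R}(\mathcal R_i-\mathcal R)\,dt,
$$

and

$$
\mathcal R_i-\mathcal R=-\mathcal RE_i\mathcal R_i=-\mathcal RE_i\mathcal R+\mathcal RE_i\mathcal RE_i\mathcal R_i .
$$

Set $\mathcal D(E)=-\frac1{2\pi}\int\mathcal RE\mathcal R\,dt$. The first three bounds follow from $\int b^2=2\pi/\delta$ and $\int b^3=8/\delta^2$. For the last one, split $\mathcal Ry$ and $\mathcal Ry'$ into real and imaginary parts and use Minkowski's inequality. ∎

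## Appendix B. Omitted proofs

### B.1 Proof of Lemma 1

For $i\in G$, we have $X_i-\mu_G=(P_i-\bar P)V_{\rm ref}$, which gives the variance bound.

By Lemma 7, honest responses are within $1/6$ of $V$, and hence within $1/3$ of each other. The ball selected in Step 1 therefore has radius at most $1/3$. It contains an honest response, so $\operatorname{dist}(V_{\rm ref},V)\le1/2$. Thus all singular values of $PV_{\rm ref}$ are at least $\sqrt3/2$.

Let $e=\|\hat\mu-PV_{\rm ref}\|\le\|\hat\mu-\mu_G\|+\|\bar P-P\|$. If $e\le1/3$, the singular values of $\hat\mu$ are at least $1/2$, so

$$
\operatorname{dist}(\bar V,V)\le2\|(I-P)\hat\mu\|\le2e .
$$

Otherwise $\operatorname{dist}(\bar V,V)\le1\le3e$. Finally, Lemma 7 gives $\|\bar P-P\|\le E_{\rm oracle}+2E_{\rm high}$. ∎

### B.2 Proof of Lemma 2

We maintain the invariant $\sum_G(1-\omega_i)\le b$, where $b:=\sum_{G^c}(1-\omega_i)\le\alpha m$. It implies

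$$
\sum_G\omega_i\ge(1-2\alpha)m,\qquad \pi(G^c)\le\frac{\alpha m-b}{m-2b}\le\alpha .
$$

A weighted mean minimizes the weighted sum of squares. Hence every test satisfies

$$
\sum_G\pi_i\|\mathcal L(X_i-\mu)\|^2\le\sum_G\pi_i\|\mathcal L(X_i-\mu_G)\|^2\le\kappa\bar\sigma^2,
$$

which includes (1). Also,

$$
\Big(\sum_G\omega_i\Big)(\mu-\mu_G)=-\sum_G(1-\omega_i)(X_i-\mu_G).
$$

The right side has spectral norm at most $m\sigma\sqrt\alpha$ by Cauchy–Schwarz. This bounds $\|\mu-\mu_G\|$.

To check that an update preserves the invariant, let $s_G=\sum_G\pi_is_i$ and $s_B=\sum_{G^c}\pi_is_i$. From $\pi(G)(\mu-\bar X)=-\sum_{G^c}\pi_i(X_i-\bar X)$ we obtain

$$
s_G\le\kappa\bar\sigma^2+\pi(G)\|\mathcal L(\mu-\bar X)\|^2\le\kappa\bar\sigma^2+\frac{\alpha}{1-\alpha}s_B .
$$

If $s_G>s_B$, this gives $s_G+s_B\le2\kappa\bar\sigma^2/(1-2\alpha)\le\kappa\eta^2$, so the test is not violated. Every update therefore removes at least as much weight from $G^c$ as from $G$. Every update also sets a positive weight to zero, which bounds the number of rounds. ∎

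### B.3 Proof of Lemma 3

Let $W$ be a polynomial matrix with $r$ rows such that

$$
\vdash\|W\|_F^2\le b^2,\qquad \vdash\sum_i\pi_iw_i\|y^\top D_iW\|^2\le\bar\sigma^2b^2 .
$$

We claim that $\Delta:=y^\top(M-N)W$ is $O_*(\eta b)$.

Put $f_i=y^\top(X_i-\mu)W$ and $h_i=y^\top D_iW$. Then $h_i-f_i=a\Delta$, $\sum_G\pi_if_i=0$ and $\sum_i\pi_iw_ih_i=0$. Since $y$ is fixed, (1) is an inequality between fixed matrices:

$$
\sum_G\pi_i(X_i-\mu)^\top yy^\top(X_i-\mu)\preceq\bar\sigma^2I .
$$

It yields $\vdash\sum_G\pi_i\|f_i\|^2\le\bar\sigma^2b^2$. With $\Gamma=\sum_G\pi_iw_i$, we have

$$
a\Gamma\Delta=-\sum_{G^c}\pi_iw_ih_i+\sum_G\pi_i(1-w_i)f_i .
$$

By Cauchy–Schwarz and (P1), each sum has squared norm provably at most $\alpha\bar\sigma^2b^2$. Hence $\vdash\Gamma^2\|\Delta\|^2\le\bar\sigma^2b^2$.

Next, $\vdash\Gamma\ge\Gamma_0:=1-2\alpha$, and $\Gamma^2-\Gamma_0^2=(\Gamma-\Gamma_0)^2+2\Gamma_0(\Gamma-\Gamma_0)$. Multiplying by $\|\Delta\|^2$ gives $\vdash\Gamma_0^2\|\Delta\|^2\le\bar\sigma^2b^2$, proving the claim.

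For (a), take $W=N^\top$ and $b=\rho$, using (2) and (P3). Part (b) is the same argument for the transposed data with $W=N$. For (c), take

$$
W=[\sqrt{\pi_1}X_1^\top N,\dots,\sqrt{\pi_m}X_m^\top N]
$$

and $b=\rho^2$, using (2) and (P4). Then observe that $T(\zeta)^\top N=W(\zeta\otimes I_r)$. ∎

### B.4 Proof of Lemma 4

We first show that two copies of $x$ are correlated under any feasible pseudo-expectation.

Let $T_j\in\mathbb R^{d\times m}$ be the matrix for which $T_jz$ is column $j$ of $T(z)$. By (2), both $\sum_jT_jT_j^\top$ and $\sum_jT_j^\top T_j$ have norm at most $\rho^2$. Define

$$
U=\tilde{\mathbb E}uu^\top+I/d,\qquad W=\tilde{\mathbb E}zz^\top+I/m,\qquad F_j=\tilde{\mathbb E}[x_juz^\top].
$$

Both $U$ and $W$ have trace at most 2. By Cauchy–Schwarz,

$$
\sum_j\|U^{1/4}T_jW^{1/4}\|_F^2=\sum_j\langle U^{1/2}T_j,\,T_jW^{1/2}\rangle\le2\rho^2 .
$$

By (P2), $\ell=\tilde{\mathbb E}\langle u,Nx\rangle=\sum_j\langle F_j,T_j\rangle$. A second application of Cauchy–Schwarz gives

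$$
\sum_j\|U^{-1/4}F_jW^{-1/4}\|_F^2\ge\frac{\ell^2}{2\rho^2}\ge\theta:=\frac1{8\rho^2}.
$$

Take a primed copy of the variables as in (F3), and put

$$
\xi=\langle x,x'\rangle,\qquad \psi=u^\top U^{-1/2}u',\qquad \chi=z^\top W^{-1/2}z' .
$$

The preceding sum equals $\tilde{\mathbb E}[\xi\psi\chi]$. Writing $U_0=\tilde{\mathbb E}uu^\top$, we have $\tilde{\mathbb E}\psi^2=\operatorname{tr}(U_0^2U^{-1})\le1$, and similarly $\tilde{\mathbb E}\chi^2\le1$. Hence $\tilde{\mathbb E}[\psi^2\xi^2]\ge\theta^2$, and (F2) gives $\tilde{\mathbb E}[\psi^2\xi^{2k}]\ge\theta^{2k}$. Since $\vdash\psi^2\le d$,

$$
\|\tilde{\mathbb E}x^{\otimes2k}\|_F^2=\tilde{\mathbb E}\xi^{2k}\ge\theta^{2k}/d .
$$

We now use minimality. The tensor $\tilde{\mathbb E}x^{\otimes2k}$ has least norm in a convex set which, by (3), contains $x_\star^{\otimes2k}$. With $s=\langle x,x_\star\rangle$, it follows that

$$
\tilde{\mathbb E}s^{2k}\ge\|\tilde{\mathbb E}x^{\otimes2k}\|_F^2\ge\theta^{2k}/d .
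$$

Take $K=s^{2k-2}$. As $\vdash s^2\le1$, this is a reweighting of mass at least $\theta^{2k}/d\ge d^{-C}$. By (F2) and the choice of $k$,

$$
\tilde{\mathbb E}_Ks^2\ge(\tilde{\mathbb E}s^{2k})^{1/k}\ge\gamma\theta^2 .
$$

Finally, $Sx_\star=x_\star$ and $\vdash\|Nx_\star\|^2\ge\langle u,Nx_\star\rangle^2=\ell^2s^2$. Lemma 3(b) and (4) give

$$
\Lambda(K,q)\ge\tilde{\mathbb E}_K\langle Nx_\star,Mx_\star\rangle\ge\tilde{\mathbb E}_K\|Nx_\star\|^2-C\eta\rho\ge\frac{\gamma\theta^2}4-C\eta\rho\ge\gamma^2\rho^{-4}.\qquad∎
$$

### B.5 Proof of Lemma 5

Write $\mathsf E=\tilde{\mathbb E}_K$, $\Lambda=\Lambda(K,q)$, $B=MS^{q-1}$ and $H=M^\top B=S^q$.

**Step 1: exchanging $M$ and $N$.** For polynomial matrices, write $F\approx F'$ if $y^\top(F-F')y'=O_*(\eta\rho)$ uniformly over fixed unit vectors $y,y'$. This relation survives multiplication on either side by a fixed matrix of norm at most one. Lemma 3(a,b) gives

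$$
MN^\top\approx NN^\top\approx NM^\top,\qquad M^\top N\approx N^\top N\approx N^\top M .
$$

Consider an alternating product of $M$ and $M^\top$ in which one letter $M$ has been replaced by $N$. These relations let us move the replacement to a neighboring position. As $q$ is bounded, with $Q=\frac12(N^\top B+B^\top N)$ we obtain

$$
N^\top B\approx Q,\qquad BN^\top\approx NB^\top,\qquad B^\top NH\approx HQ . \tag{6}
$$

**Step 2: an extremal vector.** Choose a fixed unit vector $v$ maximizing $\mathsf E\langle v,Qv\rangle^2$. Define

$$
t=\langle v,Qv\rangle,\qquad \lambda=(\mathsf Et^2)^{1/2},\qquad y=Bv,\qquad p=N^\top y,\qquad f=p-tv .
$$

Then $t=\langle v,p\rangle$, $\langle v,f\rangle=0$, and $\vdash t^2\le\|p\|^2\le4\|y\|^2\le4$. By (6), $\lambda\ge\|\mathsf EQ\|\ge\Lambda-C\eta\rho$. Together with (4), this gives

$$
\Lambda/2\le\lambda\le2\|y\|\le2,\qquad \eta\rho^2/\lambda\le2\gamma^{22}. \tag{7}
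$$

Introduce the fixed matrices

$$
Z=\lambda^{-2}\mathsf E[tN],\qquad Y=\lambda^{-2}\mathsf E[tQ],\qquad \Sigma=\lambda^{-2}\mathsf E[ff^\top].
$$

Here $Y$ is the symmetric part of $Z^\top B$, and $Z=T(\zeta_0)$ with $\|\zeta_0\|\le1/\lambda$. The choice of $v$ and Cauchy–Schwarz give $\|Y\|\le1$.

For $e\perp v$ and real $s$, we have $\mathsf E\langle v+se,Q(v+se)\rangle^2\le\lambda^2(1+s^2\|e\|^2)^2$. Comparing the terms of orders $s$ and $s^2$ yields

$$
Yv=v,\qquad 2\,\mathsf E\langle e,Qv\rangle^2\le\lambda^2\langle e,(I-Y)e\rangle .
$$

By (6), $\langle e,f\rangle=\langle e,Qv\rangle+O_*(\eta\rho\|e\|)$. Both $\Sigma$ and $I-Y$ annihilate $v$, so

$$
\Sigma\preceq I-Y+C(\eta\rho/\lambda)^2I\preceq3I . \tag{8}
$$

**Step 3: the residual $f$ has small covariance.** We claim that for every fixed $\zeta$,

$$
\langle Hv-p,\;T(\zeta)^\top Bp\rangle=O_*(\eta\rho^2\|\zeta\|). \tag{9}
$$

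Indeed, $Hv-p=(M-N)^\top y$. Also $Bp=NB^\top y+Fy$, where $F=BN^\top-NB^\top\approx0$. The first summand contributes $y^\top(M-N)T(\zeta)^\top N\,B^\top y$, which is controlled by Lemma 3(c). For the second, apply $F\approx0$ to each column of $T(\zeta)$ and sum the squares. This gives

$$
T(\zeta)^\top Fy=O_*(\eta\rho\|T(\zeta)\|_F)=O_*(\eta\rho^2\|\zeta\|).
$$

Since $Hv-p=O_*(1)$, claim (9) follows.

Lemma 3(a) also gives $\langle Hv-p,p\rangle=O_*(\eta\rho)$. Combining this with (9) at $\zeta=\zeta_0$, we find

$$
\langle p,(I-Y)p\rangle=\langle Hv-B^\top ZHv,\;p\rangle+O_*(\eta\rho^2/\lambda).
$$

Multiply the last relation in (6) by $t/\lambda^2$ and apply $\mathsf E$. This gives $\|B^\top ZH-HY\|\le C\eta\rho/\lambda$. As $Yv=v$, the fixed vector $Hv-B^\top ZHv$ has norm at most $C\eta\rho/\lambda$. Therefore

$$
\operatorname{tr}\big(\Sigma(I-Y)\big)=\lambda^{-2}\,\mathsf E\langle p,(I-Y)p\rangle\le C\eta\rho^2/\lambda^3 .
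$$

Take the inner product of (8) with $\Sigma$, and use $\operatorname{tr}\Sigma\le4/\lambda^2$ and $\eta\le\lambda$. We conclude that

$$
\|\Sigma\|_F^2\le C\eta\rho^2/\lambda^3 . \tag{10}
$$

**Step 4: if $\lambda<\gamma^3$, then (i) holds.** Let $\beta=\|Hv\|\le1$. Since $\|S^{q/2}v\|^2\le\beta$, every reweighting $K'$ satisfies

$$
|\tilde{\mathbb E}_{K'}t|\le\Lambda(K',q/2)\sqrt\beta . \tag{11}
$$

*Case $\beta<\gamma$.* We have $\mathsf E[(\lambda+t)^2t]-\mathsf E[(\lambda-t)^2t]=4\lambda^3$. For one choice of sign, $h=(\lambda\pm t)^2/16$ therefore satisfies $|\mathsf E[ht]|\ge\lambda^3/8$. Also $\mathsf Eh\le\lambda^2/4$. With $K'=Kh$, inequality (11) gives

$$
\Lambda(K',q/2)\ge\lambda/(2\sqrt\gamma).
$$

*Case $\beta\ge\gamma$.* Take $h=\langle p,Hp\rangle/4$. At $\zeta=z_\star$, relation (9) reads $\langle p,Hp\rangle=\langle H^2v,p\rangle+O_*(\eta\rho^2)$. By (6) and $Yv=v$, the vector $\lambda^{-2}\mathsf E[tp]$ is within $C\eta\rho/\lambda$ of $v$. Using (7),

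$$
4\,\mathsf E[ht]\ge\lambda^2\big(\beta^2-C\eta\rho^2/\lambda\big)\ge\lambda^2\gamma^2/2 .
$$

To bound $\mathsf Eh$, note that $\|H\|_F^2\le\operatorname{tr}H\le\|M\|_F^2\le\rho^2$. From (8), (10) and $\min\{b,b'\}\le b^{1/3}b'^{2/3}$,

$$
\lambda\operatorname{tr}(H\Sigma)\le C\min\Big\{\lambda\rho^2,\ \sqrt{\eta\rho^4/\lambda}\Big\}\le C(\eta\rho^6)^{1/3}\le C\gamma^8 .
$$

Hence $4\,\mathsf Eh\le2\lambda^2(1+\operatorname{tr}(H\Sigma))\le C\lambda\gamma^3$. With $K'=Kh$, inequality (11) gives

$$
\Lambda(K',q/2)\ge c\lambda/\gamma .
$$

In both cases (i) follows from $\lambda\ge\Lambda/2$. Moreover, $h$ is a sum of squares of degree two with $\vdash h\le1$. Since $\vdash-2\le t\le2$, we have $\mathsf Eh\ge|\mathsf E[ht]|/2\ge R^{-C}$, as required.

**Step 5: if $\lambda\ge\gamma^3$, then (ii) holds.** Take $h=t^2/4$, so that $\mathsf Eh\ge\gamma^6/4$. Since $B=(MM^\top)^{q-1}M$, inequality (7) gives $\|Mv\|\ge\|y\|\ge\gamma^3/2$. Set $u_\circ=Mv/\|Mv\|$. This proves the first part of (5).

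Using $tv=N^\top y-f$ and $X_i-\mu=D_i-a(M-N)$, write

$$
tg_i=u_\circ^\top D_iN^\top y-a\,u_\circ^\top(M-N)N^\top y-u_\circ^\top(X_i-\mu)f .
$$

Constraint (P3) controls the first term, and Lemma 3(a) controls the second. Thus

$$
\vdash\sum_i\pi_iw_i(tg_i)^2\le C\eta^2\rho^2+3f^\top\Xi f,\qquad \Xi=\sum_i\pi_i(X_i-\mu)^\top u_\circ u_\circ^\top(X_i-\mu).
$$

By (2) and $\bar X=0$, we have $\operatorname{tr}\Xi\le\rho^2+a^2\le3\rho^2$. Apply $\lambda^{-2}\mathsf E$ and use (10) and (4):

$$
\sum_i\pi_ig_i^2\,\tilde{\mathbb E}_{K'}w_i\le\frac{C\eta^2\rho^2}{\lambda^2}+9\rho^2\|\Sigma\|\le C\gamma^{42}+C\sqrt{\frac{\eta\rho^6}{\lambda^3}}\le C\gamma^{15/2}\le\gamma^7 .\qquad∎
$$

### B.6 Proof of Lemma 6

Let $\mathcal H=\{i:\tilde{\mathbb E}_{K'}w_i\le1/8\}$. We construct a short sequence $I$ with $G_I\cap\mathcal H=\emptyset$. Start with the empty sequence. As long as $G_I$ contains an element of $\mathcal H$, append one such element to $I$.

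On Boolean inputs, $\phi_I=\prod_{i\in I}\tau^{w_i}$. Appending $i\in G_I$ multiplies $\tilde{\mathbb E}\phi_I$ by

$$
\tau+(1-\tau)\,\tilde{\mathbb E}_{\phi_I}[1-w_i]\le2\tau-\tau^2\le\tau^{1/4},
$$

where the last inequality holds because $\tau\le1/\sqrt2$. On the other hand, all entries of $I$ lie in $\mathcal H$. By (F4) and Jensen's inequality, $\tilde{\mathbb E}_{K'}\phi_I\ge\tau^{|I|/8}$. Since $\vdash K'\le1$ and $\phi_I$ is a square,

$$
\tau^{|I|/4}\ge\tilde{\mathbb E}\phi_I\ge\tilde{\mathbb E}[K'\phi_I]\ge d^{-C}\tau^{|I|/8}.
$$

Thus $|I|\le8C\log d/\log(1/\tau)$, which is less than $L$ when the constant defining $L$ is large enough. The construction therefore stops at a sequence examined by Algorithm 3.

Fix this $I$. Markov's inequality and (P1) give $\pi(G_I^c)\le\alpha/\tau\le3/4$. Since $G_I$ avoids $\mathcal H$, inequality (5) gives $\sum_{G_I}\pi_ig_i^2\le8\gamma^7$. Using $\sum_G\pi_ig_i=0$, (1) and (4),

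$$
\Big|\sum_{G_I}\pi_ig_i\Big|=\Big|\sum_{G_I\setminus G}\pi_ig_i-\sum_{G\setminus G_I}\pi_ig_i\Big|\le\sqrt{8\alpha\gamma^7}+\bar\sigma\sqrt{\alpha/\tau}\le4\sqrt\alpha\,\gamma^{7/2}.
$$

Consequently,

$$
\Big\|\sum_{G_I}\pi_iX_i\Big\|\ge\pi(G_I)\,a\langle u_\circ,Mv\rangle-4\sqrt\alpha\,\gamma^{7/2}\ge\frac{\sqrt\alpha\,\gamma^3}8 .
$$

Let $(\hat y,\hat y')$ be a top singular pair of this matrix. The matrix also equals $-\sum_{G_I^c}\pi_iX_i$, so Cauchy–Schwarz gives

$$
\sum_i\pi_i\langle\hat y,X_i\hat y'\rangle^2\ge\frac{\alpha\gamma^6/64}{\alpha/\tau}\ge\frac{\gamma^7}{64}>\eta^2 .
$$

The listed test is violated. ∎

### B.7 Proof of Corollary 1

Let $F_i=\delta^{-1}E_i\,\mathbf 1\{\|E_i\|\le\nu\delta\}$. For fixed unit $y,y'$, the variables $\langle y,F_iy'\rangle^2$ are independent, lie in $[0,\nu^2]$ and have mean at most $s^2$. Using $e^t\le1+2t$ on $[0,1]$ and Markov's inequality,

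$$
\sum_G\langle y,F_iy'\rangle^2\le2|G|s^2+6d\nu^2
$$

except with probability $e^{-6d}$.

Take a union bound over the at most $9^{2d}$ pairs from a $1/4$-net of the sphere. The square root of the left side is a seminorm in each of $y$ and $y'$. Its maximum over the sphere is therefore at most twice its maximum over the net.

On $\mathcal E$ we have $F_i=E_i/\delta$. Lemma 7 and $|G|\ge m/2$ then show that the projectors have weak variance at most $C(s+\nu\sqrt{d/m}+\nu^2)^2$. Hence Assumption 2 holds with probability at least $\mathbb P(\mathcal E)-e^{-d}$, and Theorem 1 applies. ∎
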